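\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Tight Bounds on the Sub-Packetization Exponent of
High-Rate Optimal-Access MSR Codes for Multiple-Node Repair with
$d-k\gg\log h$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $(n,k)$ MDS array codes that repair any $h\ge2$ nodes from any $d>k$
helpers with optimal access in the centralized model, and put $m=d-k+h$. We
show that the least possible sub-packetization $\ell$ satisfies
\[
\ln\ell=(1+o(1))\,\frac kh\,\ln\frac{m}{d-k}\,\ln m
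\]
when $k/n\to1$, $k\ge m^3$ and $(d-k)/\ln m\to\infty$. The lower bound allows
nonlinear codes and accessed symbols that depend on the helper set. The upper
bound comes from linear codes over large fields. If the last two conditions are
replaced by $k\ge4^m$ and $m\to\infty$, our bounds on $\ln\ell$ differ by a
factor of at most $4+o(1)$. For every fixed $h$, $d-k$ and positive rate, we
also increase the exponent in the bounds of Wang, Zhang and Hu, under their
assumption that repair is independent of the helper set.
\end{abstract}

\section{Introduction}
A storage system protected by an MDS code can restore lost nodes by reading
only a part of each surviving node. This requires every node to be divided into
many symbols, and a fine division is costly to implement. We ask how fine it
must be when several nodes are restored together and as little as possible is
read.

\subsection{Single-Node Repair}
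An $(n,k,\ell)$ \emph{MDS array code} over a finite alphabet $\Sigma$,
$|\Sigma|\ge2$, is a set of $|\Sigma|^{k\ell}$ words in $(\Sigma^\ell)^n$ in
which any $k$ of the $n$ nodes determine the word. The number $\ell$ is its
\emph{sub-packetization}. Repairing one node from $d$ helpers requires at least
$d\ell/s$ symbols, where $s=d-k+1$, and codes attaining this value are called
minimum storage regenerating (MSR) codes~\cite{Dimakis}. For fixed $n-k\ge2$
and $d=n-1$, linear MSR codes need $\ell$ exponential in $k$~\cite{AG}.

More is known for \emph{optimal-access} codes, whose helpers read only the
symbols they send. Building on Tamo, Wang and Bruck~\cite{TWB}, Balaji, Vajha
and Kumar~\cite{BVK} proved $\ell\ge\min\{s^{\lceil(n-1)/s\rceil},s^{k-1}\}$
for linear codes in which the symbols read at a helper do not depend on the
other helpers. Codes with $\ell=s^{\lceil n/s\rceil}$ exist; see~\cite{LWHY}
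and its references.

\subsection{Multiple-Node Repair}
Throughout the paper $h\ge2$ and $k+1\le d\le n-h$. We write
\[
\sigma=d-k,\qquad m=d-k+h,\qquad \mu=\frac1h\ln\frac m\sigma .
\]
In centralized repair, one repair center rebuilds $h$ nodes from $d$ helpers.
The cut-set bound of~\cite{Cadambe} is met when each helper sends $h\ell/m$
symbols.

\begin{definition}\label{def:code}
An $(n,k,\ell)$ MDS array code is an \emph{optimal-access $(h,d)$ MSR code} if,
for all disjoint $F,\cR\subseteq[n]$ with $|F|=h$ and $|\cR|=d$, there are
\emph{access sets} $A^{\cR}_{j,F}\subseteq[\ell]$, $j\in\cR$, of size $h\ell/m$
such that the symbols in positions $A^{\cR}_{j,F}$ of the nodes $j\in\cR$
determine the nodes in $F$. The access sets are \emph{helper-independent} if
they do not depend on $\cR$, and \emph{constant} if they depend only on $F$.
\end{definition}

Ye and Barg~\cite{YB} obtained such codes with
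$\ell=\operatorname{lcm}(\sigma+1,\dots,m)^n$, and Li et al.~\cite{LGWZ}
reached $(m/h)^n$ when $h$ divides $\sigma$. Optimal-access codes for the more
demanding cooperative model are given in~\cite{ZXL}.

The closest earlier work is that of Wang, Zhang and Hu~\cite{WZH}, who proved
lower bounds for linear codes with helper-independent access sets. Their result
is still the benchmark for exact repair in the recent paper~\cite{GH}. Up to
factors depending only on $h$ and $\sigma$, Theorems~2--5 of~\cite{WZH} state
that
\begin{equation}\label{eq:old}
\ell\ge\theta^{\min\{k/h,\;n/m\}},\qquad
\theta=\frac mh\quad\text{or}\quad\theta=\alpha^{h/(h-c)},
\end{equation}
where $1\le c\le h/2$ is an integer and $\alpha>1$ solves
$c\alpha^2+(h-c)\alpha=m$.

\subsection{Main Results}
Our main result, Corollary~\ref{cor}, gives $\ln\ell$ together with its leading
constant for high-rate codes with $\sigma/\ln m\to\infty$ and $k\ge m^3$. None
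of our lower bounds assumes linearity. The first one replaces the base $\theta$
in~\eqref{eq:old} by the larger number $\sigma+1$.

\begin{theorem}\label{thm:basic}
\begin{enumerate}
\item Every optimal-access $(h,d)$ MSR code has $\ell\ge(\sigma+1)^{(k-h)/m}$.
\item Fix $h$ and $\sigma$, and let $n\to\infty$ with $k/n$ bounded away from
zero. If the access sets are helper-independent, then
$\ell\ge(\sigma+1)^{(1-o(1))\min\{k/h,\,n/m\}}$.
\end{enumerate}
\end{theorem}

The next two bounds come from a different argument. Put
$\eps_m=\ln\ln m/\ln m$. The letter $C_0$ denotes a sufficiently large absolute
constant.

\begin{theorem}\label{thm:sharp}
Every optimal-access $(h,d)$ MSR code with $k\ge m^3$ satisfies
\[
\ln\ell\ge(1-C_0\eps_m)\,\frac{\sigma}{\sigma+\ln m}\;k\mu\ln m .
\]
\end{theorem}

\begin{theorem}\label{thm:quarter}
Every optimal-access $(h,d)$ MSR code with $k\ge4^m$ satisfies
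$\ln\ell\ge\left(\frac14-C_0\eps_m\right)k\mu\ln m$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all admissible $n,k,h,d$, and over every finite field with more than
$2^n+3^n$ elements, there is a linear optimal-access $(h,d)$ MSR code with
constant access sets and $\ell\le m\,n^h\,(em)^{\mu n}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\ell^*$ be the least sub-packetization of an optimal-access $(h,d)$ MSR
code with parameters $n,k$, over all alphabets. Along any sequence of
parameters with $k/n\to1$, $k\ge m^3$ and $\sigma/\ln m\to\infty$,
\[
\ln\ell^*=(1+o(1))\,\frac kh\,\ln\left(\frac{d-k+h}{d-k}\right)\ln(d-k+h).
\]
Along any sequence with $k/n\to1$, $k\ge4^m$ and $m\to\infty$, the ratio of
$\ln\ell^*$ to $k\mu\ln m$ lies between $\frac14-o(1)$ and $1+o(1)$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item The asymptotic formula allows $h$ to be fixed, proportional to $d-k$, or
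as large as $e^{o(d-k)}$. In its range, neither nonlinearity nor dependence on
the helper set reduces the leading term.
\item The lower bounds also hold for cooperative repair in which each newcomer
reads $\ell/m$ symbols from each node of an arbitrary common helper set, since
such a code satisfies Definition~\ref{def:code}. Theorem~\ref{thm:upper}
concerns centralized repair only.
\end{enumerate}
\end{remark}

\subsection{Outline of This Paper}
Section~\ref{sec:setting} translates codes into families of hypergraphs and
back. Theorem~\ref{thm:basic} is proved in Section~\ref{sec:basic}, and
Theorems~\ref{thm:sharp} and~\ref{thm:quarter} in Section~\ref{sec:covers}.
Section~\ref{sec:upper} contains the construction and the proof of
Corollary~\ref{cor}. Section~\ref{sec:conclusion} compares the results
with~\eqref{eq:old}.

\section{Combinatorial Settings for Centralized Repair}\label{sec:setting}
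An \emph{$h$-graph} $G$ on a set $V$ is a family of $h$-subsets of $V$, called
edges. We write $G[T]$ for the edges contained in $T$ and $G-T$ for the edges
disjoint from $T$. The set $T$ \emph{covers} $G$ if $G-T=\emptyset$, and
$\tau(G)$ is the least size of a cover. A tuple is identified with its set of
entries where a set is expected.

\begin{definition}
Let $(H_x)_{x\in X}$ be $h$-graphs on $V$, with $|X|=\ell\ge1$. Put
$A_F=\{x:F\in H_x\}$, and write $x\to_v y$ if $H_y-v\subseteq H_x$. The family
is an \emph{access system of size $\ell$} if for every $h$-set $F\subseteq V$
there is a map $\psi_F:F\times X\to A_F$ such that $x\to_v\psi_F(v,x)$ for all
$(v,x)$, and every element of $A_F$ has exactly $m$ preimages.
\end{definition}

In an access system $|A_F|=h\ell/m$. One should think of $H_x$ as the family of
failure patterns for which position $x$ is read.

\begin{lemma}\label{lem:tosystem}
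In an optimal-access $(h,d)$ MSR code, fix disjoint sets of nodes $V$ and $O$
with $|V|=k-1$ and $|O|=m+1$, and a node $o\in O$. Repair each $h$-set
$F\subseteq V$ from the $d$ nodes of $(V\cup O)\setminus F$. For
$x\in X=[\ell]$, let $H_x$ consist of those $F$ for which node $o$ reads
position $x$. Then $(H_x)_{x\in X}$ is an access system on $V$.
\end{lemma}
\begin{proof}
Keep only the $k+m$ nodes of $V\cup O$, and take a uniformly random codeword.
For a set of positions $E\subseteq(V\cup O)\times X$, put
$E_j=\{x:(j,x)\in E\}$ and
\[
\rho(E)=|E|-k\ell+\operatorname{Ent}(\text{symbols outside }E),
\]
with entropy to base $|\Sigma|$. The function $\rho$ is submodular. It is
nondecreasing, since each symbol has entropy at most $1$, and hence
$\rho\le m\ell$. By the MDS property, $\rho(E)=|E|$ if $E$ lies within $m$
nodes. Let $U^F$ be the set of positions outside the nodes $F$ that are not
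read when $F$ is repaired. As the symbols read determine the nodes $F$,
\begin{equation}\label{eq:repair}
\rho(U^F\cup E)=\rho(U^F)+|E|\qquad\text{for all }E\subseteq F\times X .
\end{equation}
In particular $\rho(U^F)\le m\ell-h\ell=\sigma\ell$.

For a set of nodes $W\supseteq O$, call $E\subseteq W\times X$ \emph{tight on
$W$} if all $E_j$, $j\in W$, have the same size $e$ and $\rho(E)\le me$.
Restricting to $m$ nodes shows that then $\rho(E)=me$. So the restriction of
$E$ to any $W'$ with $O\subseteq W'\subseteq W$ is tight, with the same value
of $\rho$. The sets $\emptyset$ and $W\times X$ are tight on $W$, and $U^F$ is
tight on the complement of $F$.

Unions and intersections of sets tight on $W$ are tight. Indeed, let $E,E'$ be
tight with sizes $e,e'$. For every $m$-set $J\subseteq W$,
\[
me+me'\ge\rho(E\cup E')+\rho(E\cap E')
\ge\sum_{j\in J}|E_j\cup E'_j|+\sum_{j\in J}|E_j\cap E'_j|=me+me' .
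\]
Thus $\rho(E\cup E')=\sum_{j\in J}|E_j\cup E_j'|$ for every $J$. Since $|W|>m$,
the sizes $|E_j\cup E'_j|$ are all equal. The same holds for $E\cap E'$.

Fix $F$ and $S\subseteq F\times X$. For $v\in F$ define
\[
E^v=\bigcup_{x\in S_v}\Bigl(\bigl((O\cup\{v\})\times X\bigr)\cap
\bigcap_{F'\notin H_x,\;v\notin F'}U^{F'}\Bigr),
\]
where $F'$ runs over $h$-subsets of $V$. This set is tight on $O\cup\{v\}$, and
$E^v_o=\{y:x\to_v y\text{ for some }x\in S_v\}\supseteq S_v$. Hence
$|E^v_v|\ge|S_v|$. Let $D$ be the restriction of $U^F\cup\bigcup_vE^v$ to $O$.
It is tight on $O$, and $D_o$ is the disjoint union of $U^F_o=X\setminus A_F$
and
\[
\Gamma=\{y\in A_F:x\to_v y\text{ for some }(v,x)\in S\}.
\]
Each of $U^F$ and $E^v$ has the same value of $\rho$ as its restriction to $O$,
which lies in $D$. By submodularity, adding these sets to $D$ does not increase
$\rho$. Using~\eqref{eq:repair}, we get
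\[
\sigma\ell+m|\Gamma|=\rho(D)\ge
\rho\Bigl(U^F\cup\bigcup_{v\in F}\{v\}\times E^v_v\Bigr)\ge\sigma\ell+|S| .
\]
So $m|\Gamma|\ge|S|$ for every $S$. Hall's theorem, applied to $m$ copies of
$A_F$, gives a map $\psi_F$ with at most $m$ preimages per element. There are
exactly $m$, because $|F\times X|=m|A_F|$.
\end{proof}

For the converse we choose parity-check coefficients generically, a device used
for single-node repair in~\cite{SAK,RKV}.

\begin{lemma}\label{lem:tocode}
Suppose that there is an access system of size $\ell$ on $[n]$. Then over every
finite field with more than $2^n+3^n$ elements there is a linear optimal-access
$(h,d)$ MSR code with parameters $(n,k,\ell)$ and constant access sets $A_F$.
\end{lemma}
\begin{proof}
Let $r=n-k\ge m$. Form a parity-check matrix with rows $(y,i)\in X\times[r]$
and columns $(v,x)\in[n]\times X$. The entry is a new indeterminate if
$x\to_v y$, and zero otherwise. A square submatrix has nonzero determinant if
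its rows and columns can be matched through nonzero entries. Since $x\to_v x$,
this holds for the columns of any $r$ nodes, which is the MDS condition.

Given $F$ and $\cR$, use the rows $A_F\times[r]$. If $v\notin F$, $y\in A_F$
and $x\to_v y$, then $x\in A_F$. Hence, once the positions $A_F$ of the helpers
are read, the only unknowns in these rows are $F\times X$ and $Z\times A_F$,
where $Z$ is the set of $r-m$ nodes outside $F\cup\cR$. The map $\psi_F$
matches $F\times X$ to the rows $A_F\times[m]$. The relations $x\to_v x$ match
$Z\times A_F$ to the other rows. So this determinant is nonzero too.

The product of these at most $2^n+3^n$ determinants has degree less than the
field size in each indeterminate. It is therefore nonzero at some point.
\end{proof}

Call $B\subseteq X$ \emph{forward closed on $T$} if $y\in B$, $v\in T$ and
$y\to_v z$ imply $z\in B$. Call it \emph{backward closed on $T$} if $y\in B$,
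$v\in T$ and $z\to_v y$ imply $z\in B$. Put
$f_B(G)=|\{y\in B:G\subseteq H_y\}|$. Part~2) of the next lemma extends the
intersection recursions of~\cite{TWB,BVK,WZH}.

\begin{lemma}\label{lem:closed}
In an access system the following hold.
\begin{enumerate}
\item If $B$ is forward closed on $U\subseteq F$, then
$|B\setminus A_F|\le(1-|U|/m)|B|$.
\item If $B$ is backward closed on $T$ and $G$ is an $h$-graph on $T$, then
$m f_B(G)\le\sum_{v\in F}f_B(G-v)$ for every $F\in G$. Consequently
$f_B(G)\le(h/m)^{\tau(G)}|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The $m$-to-one map $\psi_F$ sends $U\times B$ into $B\cap A_F$.

2) Each $y$ counted by $f_B(G)$ lies in $A_F$ and has $m$ preimages $(v,z)$.
For each of them $z\in B$ and $G-v\subseteq H_y-v\subseteq H_z$. This proves
the first claim. The second follows by induction on $|G|$, because
$\tau(G-v)\ge\tau(G)-1$.
\end{proof}

We shall also use McDiarmid's inequality~\cite{McD}. If $Y$ is a function of
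$a$ independent variables, and changing one variable changes $Y$ by at most
$\gamma$, then each of the events $Y\ge\E Y+z$ and $Y\le\E Y-z$ has probability
at most $\exp(-2z^2/(a\gamma^2))$ for $z>0$.

\section{Lower Bounds from Intersections of Access Sets}\label{sec:basic}
\begin{proof}[Proof of Theorem~\ref{thm:basic}]
1) We may assume $k>h$. Take the access system of Lemma~\ref{lem:tosystem} on
$N=k-1$ vertices. By averaging, some $G=H_x$ has at least
$\frac hm\binom Nh$ edges. Put
\[
g(T)=\ln\frac{\ell}{f_X(G[T])}\in[0,\ln\ell],\qquad
\delta_v(T)=g(T\cup\{v\})-g(T\setminus\{v\})\ge0 .
\]
For $F\in G[T]$, Lemma~\ref{lem:closed} gives
$\sum_{v\in F}(e^{\delta_v(T)}-1)\ge\sigma$. Since
$\prod(1+z_v)\ge1+\sum z_v$ for $z_v\ge0$, it follows that
\begin{equation}\label{eq:cover}
\sum_{v\in F}\delta_v(T)\ge\ln(\sigma+1).
\end{equation}
Let $g_t$ be the mean of $g$ over $t$-sets. For $h\le t\le N$,
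sum~\eqref{eq:cover} over $F\in G[T]$ and average over all $t$-sets $T$. A
vertex lies in at most $\binom{t-1}{h-1}$ edges of $G[T]$, so
\[
\binom{t-1}{h-1}\,t\,(g_t-g_{t-1})\ge\frac hm\binom th\ln(\sigma+1).
\]
Thus $g_t-g_{t-1}\ge\frac1m\ln(\sigma+1)$. Summing over the $k-h$ values of $t$
proves the claim.

2) Now let $N=n-1$, and define $H_x$ on $[N]$ from the access sets of node $n$.
Choose $G$, $g$ and $\delta_v$ as above. By Lemma~\ref{lem:tosystem} the
restriction to any $k-1$ vertices is an access system, so~\eqref{eq:cover}
holds whenever $|T|<k$. Put $\lambda=\min\{k/h,N/m\}$ and
$\omega=\lambda/|G|\le1/\binom{N-1}{h-1}$. The numbers $a_v=\omega\deg_G(v)$
lie in $[0,1]$ and have sum $h\lambda\le k$.

Fix $0<\eps<1/2$. For $0\le z\le1-2\eps$, let $T$ contain each $v$
independently with probability $p_v=\eps k/n+za_v$. For $F\in G[T]$ put
$\omega_F=\omega/\prod_{v\in F}p_v$. With probability $1-o(1)$, uniformly in
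$z$,
\[
|T|<k,\qquad\sum_{F\in G[T]}\omega_F\ge\lambda-\eps n,\qquad
p_v\sum_{F\in G[T],\,F\ni v}\omega_F\le a_v+\eps\quad\text{for all }v\in T .
\]
This follows from McDiarmid's inequality, since the $p_v$ are bounded away from
zero. The first two quantities have differences $O(1)$, and their means are at
most $(1-\eps)k$ and exactly $\lambda$, respectively. Given $v\in T$, the third
has mean $a_v$ and differences $O(1/n)$.

Let $u_v=\min\{1,\delta_v(T)/\ln(\sigma+1)\}$, which is independent of the
event $v\in T$. On the event displayed above, \eqref{eq:cover} gives
\[
\sum_{v\in T}\frac{a_v+\eps}{p_v}\,u_v\ge
\sum_{F\in G[T]}\omega_F\sum_{v\in F}u_v\ge\lambda-\eps n .
\]
Taking expectations, $\sum_va_v\E u_v\ge\lambda-3\eps n$ for large $n$. Hence
\[
\frac{\mathrm d}{\mathrm dz}\E g(T)=\sum_va_v\E\delta_v(T)
\ge(\lambda-3\eps n)\ln(\sigma+1).
\]
Integration gives $\ln\ell\ge(1-2\eps)(\lambda-3\eps n)\ln(\sigma+1)$. As
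$\eps$ is arbitrary and $\lambda=\Theta(n)$, the claim follows.
\end{proof}

\section{Improving Bounds Using Random Covers}\label{sec:covers}
The preceding argument gains at most the factor $\ln(\sigma+1)$. To obtain
$\ln m$ instead, we measure a hypergraph by the probability that a sparse
random set covers it. If $\ell$ is small, such a set is unlikely to cover any
member of the family that is hard to cover. This produces closed sets in which
edges are rare, and Lemma~\ref{lem:closed} limits how rare they can be.

\subsection{Random Covers}
Let $(G_y)_{y\in X}$ be hypergraphs on an $N$-set $V$. Call $B\subseteq X$
\emph{$T$-stable} if $y\in B$, $z\in X$ and $G_z-T\subseteq G_y$ imply
$z\in B$. A $T$-stable set is also stable for every subset of $T$. Call a tuple
$T$ of distinct vertices \emph{$\beta$-calm} if there is a $T$-stable set $B$
such that $G_y[T]=\emptyset$ for more than $\beta|B|$ elements $y\in B$.

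\begin{lemma}\label{lem:key}
Suppose that $G_x=\emptyset$ for some $x\in X$. Let $\Lambda=\ln(2|X|)$, and
let $1\le a<b\le t<N/2$ be integers. Put $\eta=\Lambda/t$,
\[
\kappa=\frac{\Lambda+2b\ln(2N)}{\ln(N/(2t))},\qquad
q=\frac{b}{b-a}\cdot\frac{e^\eta\kappa}{N},\qquad\beta=\frac12(1-q)^a .
\]
If $q<1$, then at least a fraction $\beta e^{-\eta a}$ of the tuples in $V^a$
are $\beta$-calm.
\end{lemma}
\begin{proof}
\emph{Step 1: a greedy scan.} This step is modeled on the hard-core container
argument of Campos and Samotij~\cite{CS}. Let $K$ consist of $2t$ independent
uniform vertices. For $I\subseteq V$ put
\[
\phi_y(I)=\Pr[K\text{ covers }G_y\text{ and }K\cap I=\emptyset].
\]
Call $y$ \emph{light} if $\phi_y(\emptyset)\ge e^{-\Lambda}$. Given a light $y$
and vertices $v_1,\dots,v_b$, start from $I_0=\emptyset$. For $j=1,\dots,b$ let
\[
D_j=I_{j-1}\cup\Bigl\{v:\phi_y(I_{j-1}\cup\{v\})<\frac{\phi_y(I_{j-1})}{2N}\Bigr\}.
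\]
If $v_j\in D_j$, \emph{reject} the index $j$ and put $I_j=I_{j-1}$. Otherwise
put $I_j=I_{j-1}\cup\{v_j\}$. Then $\phi_y(I_j)\ge e^{-\Lambda}(2N)^{-j}>0$. So
the accepted vertices are distinct, avoid some cover of $G_y$, and span no edge
of $G_y$. By union bounds,
\[
\Bigl(\frac{2t}{N}\Bigr)^{|D_j\setminus I_{j-1}|}\ge
\Pr[D_j\setminus I_{j-1}\subseteq K]\ge\frac12\phi_y(I_{j-1})
\ge e^{-\Lambda}(2N)^{-b}.
\]
Since $|I_{j-1}|\le b$, this gives $|D_j|\le\kappa$.

\emph{Step 2: stable sets of light elements.} For $C\subseteq V$, let $B_C$ be
the set of $y$ such that every $z$ with $G_z-C\subseteq G_y$ is light. The set
$B_C$ is $C$-stable, consists of light elements, and shrinks as $C$ grows. We
have $x\notin B_K$ only if $K$ covers $G_z$ for some $z$ that is not light.
This has probability at most $|X|e^{-\Lambda}=1/2$. Define
\[
\Omega_i=\{(v_1,\dots,v_i,y):y\in B_{\{v_1,\dots,v_i\}}\},\qquad
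S_i=|\Omega_i|/N^i .
\]
Then $S_i\le|X|$ and $S_{2t}\ge1/2$. Choose $i\in\{0,\dots,2t\}$ maximizing
$S_ie^{\eta i}$. From $|X|e^{\eta i}\ge\frac12e^{2\eta t}$ and
$e^{\eta t}=2|X|$ we get $i\ge t$. Maximality also gives
\begin{equation}\label{eq:ratio}
|\Omega_{i-j}|/|\Omega_i|\le(e^\eta/N)^j\qquad(0\le j\le i).
\end{equation}

\emph{Step 3: sampling.} Take a uniform element $(v_1,\dots,v_i,y)$ of
$\Omega_i$ and scan $v_1,\dots,v_b$. Deleting $v_j$ leaves an element of
$\Omega_{i-1}$, which determines $D_j$. By~\eqref{eq:ratio}, the index $j$ is
therefore rejected with probability at most $\kappa e^\eta/N$. So the number
$Z$ of rejected indices has $\E Z\le q(b-a)$.

Independently, choose $a$ distinct indices from $[b]$ uniformly, and let $T$ be
the tuple of the corresponding vertices. By Jensen's inequality, the
probability that none of these indices is rejected is at least
\[
\E\max\Bigl\{0,1-\frac Z{b-a}\Bigr\}^a\ge(1-q)^a=2\beta .
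\]
Thus the event that $T$ has distinct entries and $G_y[T]=\emptyset$ has
probability at least $2\beta$. Given $v_1,\dots,v_i$ and the indices, $y$ is
uniform on a $T$-stable set. If $T$ is not $\beta$-calm, the event has
conditional probability at most $\beta$. Hence $T$ is $\beta$-calm with
probability at least $\beta$. Finally, deleting the $a$ chosen entries leaves
an element of $\Omega_{i-a}$. By~\eqref{eq:ratio}, $T$ takes each value with
probability at most $e^{\eta a}N^{-a}$, and the lemma follows.
\end{proof}

\subsection{A Lower Bound with the Leading Constant}
Write $L=\ln m$. Since $\mu$ is the mean of $1/z$ over $[\sigma,m]$,
\begin{equation}\label{eq:mu}
\frac1m\le\mu\le\frac L{m-1}.
\end{equation}
The following reductions apply to Theorems~\ref{thm:sharp}
and~\ref{thm:quarter}, and all implied constants are absolute. By enlarging
$C_0$ we may assume that $m$ is large. Take the access system of
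Lemma~\ref{lem:tosystem} on $N=k-1$ vertices, and let $\Lambda=\ln(2\ell)$.
Theorem~\ref{thm:basic} gives $\Lambda\ge(k/m)\ln2\ge m^2\ln2$. It is therefore
enough to prove the bounds with $\Lambda$ and $N$ in place of $\ln\ell$ and
$k$. There is nothing to prove if $\Lambda>N\mu L$, so we assume
\begin{equation}\label{eq:range}
\frac{N\ln2}{m}\le\Lambda\le\frac{2NL^2}{m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In Lemma~\ref{lem:key} take $a=\lceil mL\rceil$, $b=\lceil aL\rceil$ and
$t=\lceil\Lambda L^2\rceil$. From~\eqref{eq:range} and $k\ge m^3$ we obtain
$b\le t<N/2$ and
\[
\eta\le L^{-2},\qquad b\ln(2N)=O(\Lambda L^3/m),\qquad
\ln\frac N{2t}\ge L-O(\ln L).
\]
Hence $q=O(L/m)$, and $\xi=-\ln(1-q)$ satisfies
\begin{equation}\label{eq:xi}
\xi\le(1+O(\eps_m))\frac{\Lambda}{NL}\le L^{-2}.
\end{equation}
So $\beta=\frac12e^{-\xi a}$, and the lemma supplies $\beta$-calm tuples of
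density at least $\frac12e^{-2a/L^2}$.

Fix any $x\in X$, and let $\bar\tau$ be the mean of $\tau(H_x[T])$ over
$T\in V^a$. Changing one entry of $T$ changes $\tau(H_x[T])$ by at most $1$. By
McDiarmid's inequality, the tuples with $|\tau(H_x[T])-\bar\tau|>2a/L$ have
density at most $2e^{-8a/L^2}<\frac12e^{-2a/L^2}$. Consequently every family
$(G_y)_{y\in X}$ with $G_x=\emptyset$ has a $\beta$-calm tuple $T$ with
\begin{equation}\label{eq:typical}
|\tau(H_x[T])-\bar\tau|\le2a/L .
\end{equation}
We apply this to two families.

First let $G_y=H_y\setminus H_x$. Take a calm $T$
satisfying~\eqref{eq:typical}, with its stable set $B$. If $y\to_v z$ and
$v\in T$, then $G_z-T\subseteq G_y$. So $B$ is forward closed on $T$. After
removing a minimum cover of $H_x[T]$ from $T$, we find disjoint $h$-sets
$F_1,\dots,F_j\subseteq T$ that are not in $H_x$, with
$hj\ge a-\tau(H_x[T])-h$. The set $B\setminus(A_{F_1}\cup\dots\cup
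A_{F_{i-1}})$ is forward closed on $F_i$, because $F_i$ is disjoint from the
earlier sets. Applying part~1) of Lemma~\ref{lem:closed} $j$ times gives
\[
\tfrac12e^{-\xi a}|B|<|B\setminus(A_{F_1}\cup\dots\cup A_{F_j})|
\le(\sigma/m)^j|B|=e^{-\mu hj}|B| .
\]
Since $h$ and $1/\mu$ are at most $m\le a/L$, we deduce
\begin{equation}\label{eq:forward}
a-\bar\tau\le\xi a/\mu+4a/L .
\end{equation}

Next let $G_y=H_x\setminus H_y$, and take a new calm $T$
satisfying~\eqref{eq:typical}, with its stable set $B$. If $z\to_v y$ and
$v\in T$, then $H_y-v\subseteq H_z$, and hence $G_z-T\subseteq G_y$. So $B$ is
backward closed on $T$. The condition $G_y[T]=\emptyset$ now means
$H_x[T]\subseteq H_y$. By part~2) of Lemma~\ref{lem:closed},
\[
\tfrac12e^{-\xi a}<(h/m)^{\tau(H_x[T])}\le e^{-\tau(H_x[T])\sigma/m},
\]
and therefore
\begin{equation}\label{eq:backward}
\bar\tau\le\xi am/\sigma+3a/L .
\end{equation}

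Adding~\eqref{eq:forward} and~\eqref{eq:backward} gives
$\xi(1/\mu+m/\sigma)\ge1-7/L$. With~\eqref{eq:xi} and~\eqref{eq:mu}, we
conclude that
\[
\Lambda\ge(1-O(\eps_m))\frac{N\mu L}{1+\mu m/\sigma}
\ge(1-O(\eps_m))\frac{\sigma}{\sigma+L}\,N\mu L .\qedhere
\]
\end{proof}

\subsection{A Lower Bound with Few Extra Helper Nodes}
When $\sigma$ is small, \eqref{eq:backward} no longer forces a typical tuple to
contain a large subset that spans no edge of $H_x$. We use instead non-edges
that lie mostly inside the tuple and are completed from a small reserve of
vertices.

\begin{lemma}\label{lem:list}
Let $\cA\subseteq V^h$ have density $\nu>0$, let $0<\delta<1$, and let
$a\ge(1+3\delta)h$. For a uniform $T\in V^a$, with probability at least
$1-e^{-\delta h}-\nu^{-1}(1+\delta)^{-j}$ some member of $\cA$ has at most $j$
entries outside $T$.
\end{lemma}
The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
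By Theorem~\ref{thm:sharp} we may assume $\sigma\le L$. Put
$j=\lceil L^2\sqrt m\rceil$. By averaging, choose $x$ such that at least a
fraction $\sigma/m\ge1/m$ of all $h$-sets are non-edges of $H_x$. For
$W\subseteq V$, call an $(h-j)$-set $U\subseteq V\setminus W$ \emph{extendable}
if there is a $j$-set $Q_U\subseteq W$ with $U\cup Q_U\notin H_x$.

To choose $W$, let $M=2^{h+1}m$, and take uniformly random disjoint $h$-tuples
$F_0,\dots,F_M$ of distinct vertices. Put $W=F_1\cup\dots\cup F_M$. Fix a set
$J$ of $j$ positions, and replace the entries of $F_0$ in $J$ by those of
$F_i$, for $i=0,\dots,M$. The resulting $M+1$ tuples are exchangeable. So the
probability that $F_0$ is the only non-edge among them is at most $1/(M+1)$.
Hence, with probability at least $1/m-2^h/M=1/(2m)$, all $(h-j)$-subsets of
$F_0$ are extendable. Fix $W$ for which this conditional probability is at least
$1/(2m)$, and put $V'=V\setminus W$. As $k\ge4^m$, we have
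$|V'|\ge(1-1/L)N$. The tuples of distinct vertices all of whose $(h-j)$-subsets
are extendable form a set $\cA\subseteq(V')^h$ of density at least $1/(3m)$.

Fix $Q_U$ for each extendable $U$, and define hypergraphs on $V'$ by
\[
G_y=\{U\text{ extendable}:U\cup Q_U\in H_y\}.
\]
Then $G_x=\emptyset$. Since $Q_U\cap V'=\emptyset$, a $T$-stable set is forward
closed on $T$ for every $T\subseteq V'$. Apply Lemma~\ref{lem:key} on $V'$ with
$a=h+\lceil3h/L\rceil$, $b=\lceil aL\rceil$ and
$t=\lceil\Lambda\sqrt m\rceil$. By~\eqref{eq:range} its hypotheses hold, with
$\eta\le m^{-1/2}$ and $\ln(|V'|/(2t))\ge L/2-O(\ln L)$. Thus
$\xi=-\ln(1-q)$ satisfies
\[
\xi\le(2+O(\eps_m))\frac\Lambda{NL}=O(L/m),
\]
and the $\beta$-calm tuples have density at least $e^{-O(\sqrt m)}$. By
Lemma~\ref{lem:list} with $\delta=1/L$, the tuples containing no extendable set
have density at most $e^{-\Omega(L\sqrt m)}$. So some calm tuple contains an
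extendable set $U$. Part~1) of Lemma~\ref{lem:closed}, with $F=U\cup Q_U$,
yields $\frac12e^{-\xi a}<(\sigma+j)/m$. Therefore
$\xi\ge(1-O(\eps_m))L/(2m)$ and $\Lambda\ge(\frac14-O(\eps_m))NL^2/m$. The
theorem follows from~\eqref{eq:mu}.
\end{proof}

\section{An Upper Bound with Constant Access Sets}\label{sec:upper}
We label positions by sets of nodes, as is done in layered regenerating
codes~\cite{Tian}. A position is read when its label contains a failed node.
Mixing two label sizes makes the fraction read exactly $h/m$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A random $w$-subset of $[n]$ misses a given $h$-set with probability
$u_w=\binom{n-w}h/\binom nh\le e^{-wh/n}$. Choose $0\le w\le n-h$ with
$u_w\ge\sigma/m>u_{w+1}$. Then $w\le\mu n<n$. Let $(P_x)_{x\in X}$ list every
$w$-set $\lambda_0$ times and every $(w+1)$-set $\lambda_1$ times, where
\[
\lambda_0=(n-w)\binom nh(\sigma-mu_{w+1}),\qquad
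\lambda_1=(w+1)\binom nh(mu_w-\sigma)
\]
are nonnegative integers. The two sizes occur in the ratio
$(\sigma-mu_{w+1}):(mu_w-\sigma)$. So exactly a fraction $\sigma/m$ of the
labels miss any given $h$-set. Moreover, by~\eqref{eq:mu},
\[
\ell=|X|=mh\binom nw\binom{n-w}h\le m\,n^h(e/\mu)^{\mu n}\le m\,n^h(em)^{\mu n}.
\]
Let $H_x$ consist of the $h$-sets meeting $P_x$. Then $|A_F|=h\ell/m$, and
$P_y\subseteq P_x\cup\{v\}$ implies $x\to_v y$. By Lemma~\ref{lem:tocode} it
remains to find the maps $\psi_F$. By the integrality of network flows, a
fractional version suffices: each pair $(v,x)\in F\times X$ must distribute
weight $1$ among elements $y\in A_F$ with $x\to_v y$, and each $y\in A_F$ must
receive weight $m$.

Let $X_j=\{x:|P_x\cap F|=j\}$. Then $|X_j|=\binom hjc_j$, where $c_j$ is the
coefficient of $z^{w+1-j}$ in $(\lambda_1+\lambda_0z)(1+z)^{n-h}$. This
polynomial has real roots and nonnegative coefficients, so $(c_j)$ is
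log-concave without internal zeros. As $c_0>0$, we have
$c_{i+j}\le c_ic_j/c_0$. Put $\Phi_j=\sigma\sum_{i>j}|X_i|$, so that
$\Phi_0=\sigma h\ell/m=h|X_0|$. For $i\ge1$,
\[
\binom h{i+j}\le\binom hj\binom{h-j}i\le\frac{h-j}h\binom hj\binom hi .
\]
Multiplying by the bound on $c_{i+j}$ and summing over $i\ge1$ gives
\begin{equation}\label{eq:capacity}
\Phi_j\le\frac{(h-j)|X_j|}{h|X_0|}\,\Phi_0=(h-j)|X_j| .
\end{equation}

For each $j$ with $\Phi_j>0$, the sets $X_j$ and $X_{j+1}$ are nonempty. Define
a random triple $(v,x,y)$ as follows. Choose $x\in X_j$ and
$v\in F\setminus P_x$ uniformly. Independently, let $w'$ be the label size of a
uniform element of $X_{j+1}$. Form a label from $(P_x\cap F)\cup\{v\}$ and a
uniform $(w'-j-1)$-subset of $P_x\setminus F$. This is possible because
$w'-j-1\le w-j\le|P_x\setminus F|$. Let $y$ be a uniform element with this
label. Then $x\to_v y$, and by symmetry $y$ is uniform on $X_{j+1}$.

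Send total weight $\Phi_j$ from pairs $(v,x)$ to elements $y$ according to this
distribution. By~\eqref{eq:capacity} no pair sends more than $1$, and pairs
with $x\in X_0$ send exactly $1$. Every other pair $(v,x)$ has $x\in A_F$ and
sends its remaining weight to $x$ itself. An element of $X_j$ with $j\ge1$ then
receives $h+(\Phi_{j-1}-\Phi_j)/|X_j|=h+\sigma=m$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both cases $m\to\infty$ and $n\ge m^3$. So $\ln(mn^h)=O(nL/m^2)$, which is
$o(n\mu L)$ by~\eqref{eq:mu}. Theorem~\ref{thm:upper} gives
$\ln\ell^*\le(1+o(1))k\mu L$. The lower bounds are Theorems~\ref{thm:sharp}
and~\ref{thm:quarter}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We close by comparing our bounds with~\eqref{eq:old}. The equation for $\alpha$
reads $c(\alpha^2-1)+(h-c)(\alpha-1)=\sigma$, so $\alpha^2<\sigma+1$ and
$\alpha\le m/h$. Also $h/(h-c)\le2$ and $m/h<\sigma+1$. Every base
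in~\eqref{eq:old} therefore satisfies
\[
\theta<\sigma+1\qquad\text{and}\qquad\theta\le(m/h)^2 .
\]
By the first inequality, Theorem~\ref{thm:basic} increases the exponent for
every fixed $h$, $\sigma$ and positive rate. By the second, the exponent
in~\eqref{eq:old} is at most $(2n/m)\ln(m/h)$. For $k/n\to1$, $k\ge m^3$ and
$\sigma\to\infty$, this gives the following comparison.
\[
\begin{array}{c|c|c}
 & \text{exponent in \eqref{eq:old}} & \ln\ell^*\\ \hline
h\text{ fixed} & (1+o(1))\,k\ln m/m & (1+o(1))\,k\ln m/m\\
h=\sigma & O(k/m) & (2\ln2+o(1))\,k\ln m/m\\
h=\sigma^2 & O(k/m^{3/2}) & (\tfrac12+o(1))\,k\ln^2m/m
\end{array}
\]
In the first row, the new fact is that the earlier leading term is attained. In
the other two, the earlier exponent is smaller than the true one by an
unbounded factor.

We have not determined the leading constant when $d-k=O(\ln m)$, nor the exact
exponent for fixed $h$ and $d-k$. At rates bounded away from $1$, a factor
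$n/k$ separates Theorems~\ref{thm:sharp} and~\ref{thm:upper}. Explicit codes
over small fields with the parameters of Theorem~\ref{thm:upper} would also be
of interest.

\appendix[Proof of Lemma~\ref{lem:list}]
\begin{proof}
(The induction follows Talagrand's method of control by several
points~\cite{Tal}.) Let $Y_1,\dots,Y_h$ be independent lists. Each holds one
uniform vertex and, with probability $\delta$, a second independent one. Put
$D=\min_{z\in\cA}|\{i:z_i\notin Y_i\}|$. We claim that
\begin{equation}\label{eq:list}
\E(1+\delta)^D\le1/\nu .
\end{equation}
This is trivial for $h=0$. For $h\ge1$, let $\nu_v$ be the density of the
section of $\cA$ with last entry $v$. Put $\nu^*=\max_v\nu_v$ and
$g(v)=\min\{1+\delta,\nu^*/\nu_v\}$, with $\nu^*/0=\infty$. We may take the
last entry from $Y_h$, or use a densest section at the cost of one miss. By
induction,
\[
\E(1+\delta)^D\le\frac1{\nu^*}\,\E\min_{v\in Y_h}g(v)
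=\frac1{\nu^*}\Bigl(\E g-\frac\delta2\E|g-g'|\Bigr),
\]
where $g,g'$ are the values at two independent uniform vertices. As
$1\le g\le1+\delta$, we have
$|g-g'|/(gg')\le\delta/(1+\delta)\le\delta\,\E(1/g)$. Hence
\[
\E g\cdot\E\frac1g=1+\frac12\E\frac{(g-g')^2}{gg'}
\le1+\frac\delta2\E|g-g'|\cdot\E\frac1g .
\]
So $\E g-\frac\delta2\E|g-g'|\le1/\E(1/g)\le\nu^*/\nu$, which
proves~\eqref{eq:list}.

Fill the lists in order from a sequence of independent uniform vertices that
begins with $T$. By the Chernoff bound, more than $3\delta h$ lists have a
second vertex with probability at most
$(e^2/27)^{\delta h}\le e^{-\delta h}$. Otherwise all lists lie in $T$.
By~\eqref{eq:list} and Markov's inequality,
$\Pr[D>j]\le\nu^{-1}(1+\delta)^{-j}$. The lemma follows.
\end{proof}

\end{document}
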